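\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{question}{Question}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\qp}{2^{\mathrm{polylog}(1/\epsilon)}}

\title{Predicting Few-Body Ground State Properties:\\
The Limits of Constant Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

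\begin{document}
\maketitle

\begin{abstract}
Classical machine learning can predict ground state properties throughout a gapped phase from very little data. Wanner et al.~\cite{wanner} showed that, for a known sum of geometrically local observables, the number of samples need not grow with the number of qubits $n$. We determine how far this extends to known $k$-body observables of operator norm at most one whose terms may couple distant qubits, such as structure factors. The Hamiltonian family is unknown, uniformly gapped and of finite range on a known lattice, and $k$ and a small prediction error are fixed. For arbitrary parameter distributions, the worst-case sample complexity is $\Theta(1)$ for $k=1$, $\Theta(\log n)$ for $k=2$, and $\Theta(n)$ for every $k\ge3$. For product distributions it is $\Theta(1)$ for $k\le2$ and $\Theta(\log n)$ for $k\ge3$. The logarithmic two-body bound is attained in time polynomial in $n$, using a matrix-valued feature map obtained from Grothendieck's inequality. Kernel ridge regression needs $\Omega(n)$ samples for the same task, whatever its feature map. If the ground state is unique and classical shadows are supplied, constantly many training states suffice for each two-body observable, while three-body observables can still require $\Omega(n)$.
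\end{abstract}

\section{Introduction}

Preparing the ground state of a many-body Hamiltonian is expensive, and the work has to be repeated whenever the couplings change. Machine learning (ML) offers a way to reuse it. One measures an observable $O$ in the ground states $\rho(x_1),\dots,\rho(x_N)$ of a family $H(x)$ and then predicts $\tr(O\rho(x))$ at new parameters $x$. The basic cost is the \emph{sample complexity} $N$.

For gapped, geometrically local Hamiltonians on $n$ qubits and a fixed prediction error, Huang et al.~\cite{huang} proved that polynomially many samples are enough. Lewis et al.~\cite{lewis} lowered this to $\cO(\log n)$, and Onorati et al.~\cite{onorati} obtained related bounds that include thermal states. Wanner et al.~\cite{wanner} then removed the dependence on $n$, for every parameter distribution, by building the Pauli coefficients of a known observable into the feature map of a ridge regression. They point out that the logarithmic bounds came without lower bounds, and they do not prove one themselves.

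These guarantees control the error through the sum of the norms of the terms of $O=\sum_P\alpha_PP$, or equivalently through $\|\alpha\|_1$. For geometrically local terms this costs nothing, since then $\|\alpha\|_1=\cO(\|O\|)$~\cite{lewis}. \v{S}m\'id and Bondesan~\cite{smid} allow few-body terms on distant qubits and obtain $\cO(\log n)$ samples when $\|\alpha\|_1=\cO(1)$. For such terms, however, the two norms are very different. A weighted sum of static structure factors is a two-body observable that can have $\|O\|\le1$ and $\|\alpha\|_1=\Theta(\sqrt n)$. After rescaling, the bounds of~\cite{smid} give only $2^{\mathrm{polylog}(n)}$ samples for it. We therefore ask two questions.

\begin{question}
Is the sample complexity independent of system size for every known few-body observable of bounded operator norm? If not, how does it grow?
\end{question}

\begin{question}
Can the optimal sample complexity always be reached by adapting the feature map of ridge regression to the observable?
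\end{question}

Both answers are negative, and we find the exact order of growth for every number of bodies.

\begin{theorem}[Informal]\label{thm:inf1}
Let $H(x)$ be an unknown, uniformly gapped, finite-range family on a known lattice. Fix $k$ and a prediction error $\epsilon\le1/100$. In the worst case over parameter distributions and known $k$-body observables with $\|O\|\le1$, the sample complexity is $\Theta(1)$ for $k=1$, $\Theta(\log n)$ for $k=2$ and $\Theta(n)$ for $k\ge3$. For $k=2$, semidefinite programming attains the optimum, while every kernel method needs $\Omega(n)$ samples.
\end{theorem}

The case $k=1$ belongs to~\cite{wanner}. One more body ends constant sample complexity, and ridge regression then becomes exponentially worse than the best algorithm. A third body makes every algorithm pay $\Omega(n)$. Further bodies change only the constant, although $O$ has $\Theta(n^k)$ coefficients.

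Wanner et al.\ also study independent parameters, and training data that consist of classical shadows~\cite{shadows}. Either one moves the boundary of constant sample complexity by exactly one body.

\begin{theorem}[Informal]\label{thm:inf2}
In the same setting, the sample complexity under product distributions is $\Theta(1)$ for $k\le2$ and $\Theta(\log n)$ for $k\ge3$. Under arbitrary distributions, if the ground state is unique and each sample also includes a classical shadow of $\cO(\log n)$ measurements, it is $\Theta(1)$ for $k\le2$ and $\Theta(n)$ for $k\ge3$.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{llccc}
\hline
Training data & Distribution & $k=1$ & $k=2$ & $k\ge3$\\
\hline
Labels & arbitrary & $\Theta(1)$ & $\Theta(\log n)$ & $\Theta(n)$\\
Labels & product & $\Theta(1)$ & $\Theta(1)$ & $\Theta(\log n)$\\
Labels and shadows & arbitrary & $\Theta(1)$ & $\Theta(1)$ & $\Theta(n)$\\
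\hline
\end{tabular}
\caption{\textbf{Worst-case sample complexity for a known $k$-body observable with $\|O\|\le1$, at fixed error.} The last row assumes a unique ground state. The column $k=1$ is due to~\cite{wanner}. The other upper and lower bounds are proved here.}
\label{tab:main}
\end{table}

Table~\ref{tab:main} collects the results. The lower bounds already hold for noninteracting spins. The upper bounds hold for interacting systems in any fixed dimension, with a dependence on the error of the same form, $\qp$, as in~\cite{wanner}. All claims of optimality concern the dependence on $n$.

\section{Preliminaries}

\subsection{Problem statement}\label{sec:problem}

We use the setting of~\cite{lewis,wanner} with a larger class of observables. Fix integers $d,q,k\ge1$ and $r_0\ge0$, and a number $0<\gamma\le1/2$.
\begin{enumerate}[(a)]
\item \emph{Lattice.} The qubits occupy a set $\Lambda\subset\mathbb Z^d$ of size $n\ge2$. Distances are in the maximum norm, and $B_j(r)$ is the set of sites of $\Lambda$ within distance $r$ of $j$.
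\item \emph{Hamiltonian.} $H(x)=\sum_{j\in\Lambda}h_j(\vec x_j)$, where $\vec x_j\in[-1,1]^q$ and $x=(\vec x_j)_j\in[-1,1]^m$, $m=qn$. Each $h_j$ acts on $B_j(r_0)$ and is continuously differentiable. Both $h_j$ and its derivatives along unit vectors have norm at most one.
\item \emph{Gap.} For every $x$, the lowest eigenvalue of $H(x)$ lies at least $\gamma$ below the rest of the spectrum. The state $\rho(x)$ is the normalized projector onto its eigenspace, which may be degenerate.
\item \emph{Observable.} $O=\sum_P\alpha_PP$ is a real combination of Pauli strings of weight at most $k$, with $\|O\|\le1$. The qubits in a string may be arbitrarily far apart. We call such an $O$ a \emph{$k$-body observable}.
\end{enumerate}
A family satisfying (a)--(c) is \emph{admissible}. A model with a bounded number of terms per site takes this form after grouping terms and rescaling $H$. Throughout, $C,c>0$ and all implicit constants, including those in $\mathrm{polylog}$, depend only on $d,q,k,r_0,\gamma$.

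Write $f(x)=\tr(O\rho(x))$. The learner knows $\Lambda$, $O$ and the constants above. It does not know the functions $h_j$ or the distribution $\cD$. It receives $\{(x_\ell,y_\ell)\}_{\ell=1}^N$, where the $x_\ell$ are independent samples from $\cD$ and the labels are any numbers with $|y_\ell-f(x_\ell)|\le\epsilon$. It \emph{succeeds} if its output $h^*$ satisfies
\begin{equation}
\|h^*-f\|_\cD^2\triangleq\E_{x\sim\cD}|h^*(x)-f(x)|^2\le\epsilon .
\end{equation}
The sample complexity is the least $N$ that allows success with probability at least $2/3$ on all instances. We always take $0<\epsilon\le1/100$ and $0<\delta\le1/3$. A \emph{product distribution} is one under which the vectors $\vec x_j$ are independent.

\subsection{Review of previous algorithm}

For a geometrically local Pauli string $P$, the value $\tr(P\rho(x))$ is nearly determined by the parameters close to $P$, rounded to a grid~\cite{lewis}. There are only $\qp$ such local patterns. The algorithm of~\cite{wanner} has one feature for each pair of a string $P$ and a pattern, equal up to sign to $\sqrt{|\alpha_P|}$ times the indicator of the pattern. The feature vector then has squared length $\|\alpha\|_1$, and some weight vector of squared length $\|\alpha\|_1\qp$ approximates $f$. Since $\|\alpha\|_1=\cO(1)$, the generalization bound for ridge regression does not involve $n$.

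The bound on $\|\alpha\|_1$ is thus used twice: to add up the local approximation errors, and to control generalization. Our upper bounds have to replace both steps.

\section{Main results}

\subsection{Lower bounds}

Let $n\ge8$ and let $p$ be an odd prime with $n/4<p\le n/2$, which exists by Bertrand's postulate. Take two disjoint registers of $p$ qubits, each indexed by $\mathbb Z_p$, and mark operators on the second with a prime. The in-plane structure factor of the first register at wave number $u\in\mathbb Z_p$ is
\begin{equation}\label{eq:S}
S_u=\tfrac12\big(M_uM_u^\dagger+M_u^\dagger M_u\big),\qquad
M_u=\frac1p\sum_{j\in\mathbb Z_p}e^{-2\pi iuj/p}(X_j+iY_j).
\end{equation}
With $\chi$ the Legendre symbol modulo $p$, define
\begin{equation}\label{eq:O}
O_2=\frac12\sum_u\chi(u)S_u,\qquad O_3=\frac12\sum_uS_uZ'_u .
\end{equation}
These are two-body and three-body observables of norm at most one.

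By a \emph{kernel method} we mean a learner whose output lies in a linear space of dimension at most $N$ that is chosen without looking at the labels. The space may depend on $O$, $\cD$ and $x_1,\dots,x_N$. Kernel ridge regression outputs an element of the span of the functions $\phi(x_\ell)\cdot\phi(\,\cdot\,)$. It is therefore a kernel method for every feature map $\phi$, including the one in~\cite{wanner}.

\begin{theorem}[Lower bounds]\label{thm:lower}
On every lattice with $n\ge8$ sites, a learner that succeeds with probability at least $2/3$ for all admissible families with unique ground states obeys the following bounds, even if it knows $\cD$.
\begin{enumerate}[(i)]
\item For $O_2$ and a suitable $\cD$, we have $N\ge\log_3(2p/3)$, even with exact labels.
\item For the same problem, a kernel method has $N\ge p/2-1$.
\item For $O_3$ and a suitable $\cD$, we have $N\ge p/6-1$, even if each sample includes a complete description of $\rho(x_\ell)$.
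\item For $O_3$ and the uniform distribution on $[-1,1]^m$, we have $N\ge\log(2p/3)/\log\lceil1/\epsilon\rceil$.
\end{enumerate}
If the learner instead chooses the $x_\ell$ adaptively and receives only $\epsilon$-accurate labels, then (iv) still holds, and (i) and (iii) hold up to a factor $\cO(\log(1/\epsilon))$.
\end{theorem}

In particular, low-discrepancy training points cannot improve the dependence on $n$. The proof is in Appendix~\ref{app:lower}. A spin spiral concentrates the structure factor at its own wave number. Hence $O_2$ evaluates $\chi$ at that wave number, and $O_3$ uses it as the address of one qubit in the second register. These are versions of the shifted Legendre symbol problem~\cite{vandam} and of addressing by Fourier characters~\cite{ambainis}, both known from quantum query complexity. Part (ii) uses the standard dimension argument for linear methods; see, e.g.,~\cite{kamath}.

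\subsection{Optimal guarantees for arbitrary distributions}\label{sec:algo}

Let $\cA=\{0\}\cup(\Lambda\times\{X,Y,Z\})$ index the identity $\sigma_0$ and the single-qubit Pauli operators $\sigma_a$. Attach the index $0$ to an arbitrary site, and write $B_a(r)$ for the ball around the site of $a$. Round each $\vec x_j$ to a nearest point of a finite grid $\Omega\subset[-1,1]^q$, giving $\bar x\in\Omega^\Lambda$. The \emph{pattern} $\bar x_{[a]}$ is the restriction of $\bar x$ to $B_a(R)$. We will take $R=\cO(\log^2(1/\epsilon))$ and $|\Omega|=\cO(\epsilon^{-q})$, so each index has at most $K=\qp$ patterns.

For $k=2$, write $O=\sum_{a,b\in\cA}T_{ab}\sigma_a\sigma_b$ with $T$ real and symmetric, as in Lemma~\ref{lem:polar}. The algorithm has three steps.
\begin{enumerate}
\item Find $\lambda\in\mathbb R^\cA$ that minimizes $L=\sum_a\lambda_a$, up to an additive error of one, subject to
\begin{equation}\label{eq:sdp}
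-\diag(\lambda)\preceq T\preceq\diag(\lambda),\qquad \lambda_a\ge1/|\cA| .
\end{equation}
\item Map $x$ to a matrix whose rows and columns are pairs of an index and a pattern:
\begin{equation}\label{eq:Phi}
\Phi(x)_{(a,\omega),(b,\omega')}\triangleq\frac{T_{ab}}{\sqrt{\lambda_a\lambda_b}}\,
\ind[\bar x_{[a]}=\omega]\,\ind[\bar x_{[b]}=\omega'] .
\end{equation}
\item Minimize $\frac1N\sum_\ell|\tr(W\Phi(x_\ell))-y_\ell|^2$, to accuracy $\epsilon^2$, over $W\succeq0$ with $\tr W\le LK$. Output $\tr(W\Phi(x))$, clipped to $[-1,1]$.
\end{enumerate}
The numbers $\lambda_a$ take over the role of $|\alpha_P|$ in~\cite{wanner}. Grothendieck's inequality gives $L=\cO(1)$ even when $\|\alpha\|_1$ diverges. The same inequality relates bounded quadratic polynomials to one-query quantum algorithms~\cite{aaiks}. Computing the weights by convex optimization is discussed in~\cite{tropp09}, and trace-norm regularization is familiar from matrix completion~\cite{srebro}.

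\begin{theorem}[Two-body observables]\label{thm:two}
For every admissible family, every two-body observable and every $\cD$, this algorithm succeeds with probability at least $1-\delta$ from
\begin{equation}
N=\log(n/\delta)\,\qp
\end{equation}
samples. Training and prediction take time $\mathrm{poly}(n,\log(1/\delta))\,\qp$.
\end{theorem}

\begin{theorem}[$k$-body observables]\label{thm:k}
For every fixed $k$ there is a learner that, given a $k$-body observable, succeeds with probability at least $1-\delta$ for every admissible family and every $\cD$ from
\begin{equation}
N=(n+\log(1/\delta))\,\qp
\end{equation}
samples.
\end{theorem}

\subsection{Product distributions and classical shadows}

\begin{theorem}[Product distributions]\label{thm:product}
For admissible families and an unknown product distribution $\cD$, success with probability at least $1-\delta$ is possible from
\begin{enumerate}[(i)]
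\item $N=\log(1/\delta)\,\qp$ samples, for a known two-body observable;
\item $N=\log(n/\delta)\,\qp$ samples, for a $k$-body observable with $k$ fixed. Here $O$ need not be known.
\end{enumerate}
\end{theorem}

No density or support condition is placed on the factors of $\cD$. Theorems~\ref{thm:k} and~\ref{thm:product} bound only the number of samples, and we make no claim about their running time.

When $O$ is unknown, the logarithm in (ii) is needed already for $k=1$, for the elementary reason that the learner must find out which qubit is measured. This conflicts with the neural network guarantee of~\cite{wanner} as stated there. We explain the conflict at the end of Appendix~\ref{app:lower}, and we do not use that guarantee.

Finally, the result of~\cite{wanner} on learning representations extends to two bodies. By Theorem~\ref{thm:lower}(iii), it does not extend to three.

\begin{theorem}[Learning representations]\label{thm:shadow}
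Let the family be admissible with unique ground states, and let $\cD$ be arbitrary. Suppose that each of $N=\log(1/\delta)\,\qp$ samples comes with a classical shadow of $\cO(\log(nN/\delta)/\epsilon^2)$ random Pauli measurements. These data determine a representation, independent of $O$, with the following property. For each fixed two-body observable $O$, the predictor computed from the representation succeeds with probability at least $1-\delta$.
\end{theorem}

\subsection{Proof ideas for the upper bounds}

We view $O$ as a bounded $k$-linear form $T$ evaluated on single-qubit Pauli operators. The spectral flow~\cite{hastingswen,bmns} transfers all dependence on $x$ from the state to these operators, and each evolved operator is close to a function of one local pattern. The difficulty is that these small errors occur in $\Theta(n^k)$ terms, so adding them up would cost a factor $\|\alpha\|_1$.

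Lemma~\ref{lem:subst} avoids this loss. It shows that substituting arbitrary contractions of range $r$ into $T$ gives an operator whose norm is polynomial in $r$ and independent of $n$. The tails of the spectral flow decay faster than any polynomial, so the whole observable can be localized at a radius that does not depend on $n$ (Proposition~\ref{prop:local}).

For $k=2$, the evolved operators enter only through their Gram matrix, which is the matrix $W$ that the algorithm fits. For general $k$, we discretize the $\cO(n)$ local operators. We then fit the unknown state $\rho(0)$ with $\cO(n)$ samples, following Aaronson's theorem on learning quantum states~\cite{aaronson}.

For product distributions, the localized target is a bounded function of low degree, and so it is close to a function of boundedly many coordinates. On the uniform Boolean cube, such junta theorems and the resulting logarithmic sample bounds are known~\cite{dfko,ei,eis}. We prove a version that is uniform over all product measures. For $k=2$ the weights $\lambda_a$ identify the relevant coordinates in advance. For $k\ge3$ the unknown Hamiltonian can select them, and searching for them costs $\log n$.

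\section{Discussion}

Knowing a few-body observable does not by itself make the sample complexity constant. The theorem of Wanner et al.\ fails in the worst case once two-body terms may couple distant qubits. It can be restored for two-body observables by independent parameters or, for unique ground states, by classical shadows. Each of these falls short for three-body observables.

Several questions remain. We do not know whether the $\cO(n)$ bound of Theorem~\ref{thm:k} can be reached in polynomial time. We have not tried to optimize the dependence on $\epsilon$ or $k$. Our bounds are also worst-case over observables, and it would be useful to have a computable quantity that gives the sample complexity of an individual $O$.

\appendix
\section*{Appendices}

Appendix~\ref{app:prelim} states the published results that we use, and Appendix~\ref{app:lower} proves the lower bounds. Appendix~\ref{app:local} proves the local approximation on which the upper bounds in Appendices~\ref{app:arb}--\ref{app:shadow} rest. The letter $\xi$ always denotes a vector of independent uniform signs.

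\section{Preliminaries}\label{app:prelim}

\subsection{Locality in gapped systems}

By continuity and assumption (c), the rank of $\rho(x)$ is constant. The following fact, usually stated for spectral projectors, therefore applies to $\rho$.

\begin{fact}[Spectral flow; Lemma 2.6 and Corollary 2.8 of~\cite{bmns}]\label{fact:flow}
There is a real function $W_\gamma$ with $\int_{|t|\ge t_0}|W_\gamma(t)|\,dt\le Ce^{-c\sqrt{t_0}}$ for all $t_0\ge0$ and the following property. Along any continuously differentiable path $H(s)$ with gap at least $\gamma$,
\begin{equation}
\rho'(s)=i[D(s),\rho(s)],\qquad D(s)=\int W_\gamma(t)\,e^{itH(s)}H'(s)e^{-itH(s)}\,dt .
\end{equation}
\end{fact}

\begin{fact}[Lieb--Robinson bound; Theorem 3.1 of~\cite{nsy}]\label{fact:lr}
Let $b>0$ and $0<\theta\le1$. Let $G(s)=\sum_XG_X(s)$, where $G_X(s)$ is Hermitian, continuous in $s$ and supported on $X\subseteq\Lambda$. Suppose that for all $s$ and all sites $j,l$,
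\begin{equation}
\sum_{X\ni j,l}\|G_X(s)\|\le\beta\,(1+\dist(j,l))^{-d-1}e^{-b\dist(j,l)^\theta}.
\end{equation}
Let $A,A'$ be supported on $X,Y$, and let $A(t)$ be the Heisenberg evolution of $A$ under $G$ over a time interval of length $|t|$. Then
\begin{equation}
\|[A(t),A']\|\le C_d\,|X|\,\|A\|\,\|A'\|\,e^{C_d\beta|t|-b\dist(X,Y)^\theta},
\end{equation}
where $C_d$ depends only on $d$.
\end{fact}

\begin{fact}[Exponential clustering~\cite{hk,ns}]\label{fact:cluster}
In a unique ground state of an admissible Hamiltonian, single-qubit operators $A,A'$ of norm at most one at distance $r$ satisfy $|\langle AA'\rangle-\langle A\rangle\langle A'\rangle|\le Ce^{-cr}$.
\end{fact}

\subsection{Inequalities}

For a real tensor $T=(T_{a_1\dots a_k})$ and families $A^t=(A^t_a)_a$ of numbers or operators, write
\begin{equation}
T(A^1,\dots,A^k)=\sum_{a_1,\dots,a_k}T_{a_1\dots a_k}A^1_{a_1}\cdots A^k_{a_k},\qquad
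\|T\|_*=\max_{z^t_a\in[-1,1]}|T(z^1,\dots,z^k)| .
\end{equation}

\begin{fact}[Grothendieck factorization; Section 2 of~\cite{pisier}]\label{fact:groth}
For every real matrix $T$ there are probability vectors $\mu,\mu'$ such that, for all real vectors $z,z'$,
\begin{equation}
|T(z,z')|\le2\|T\|_*\Big(\sum_a\mu_az_a^2\Big)^{1/2}\Big(\sum_b\mu'_b(z'_b)^2\Big)^{1/2}.
\end{equation}
\end{fact}

\begin{fact}[Matrix Rademacher series; Chapter 4 of~\cite{tropp15}]\label{fact:matrix}
Hermitian $D\times D$ matrices $A_1,\dots,A_N$ satisfy
$\E\|\sum_\ell\xi_\ell A_\ell\|\le\sqrt{2N\log(2D)}\,\max_\ell\|A_\ell\|$.
\end{fact}

A function on a product of finite sets has \emph{degree} at most $\kappa$ if it is a sum of functions of at most $\kappa$ coordinates each. Given a product measure, let $\E_j$ denote the average over coordinate $j$. This operation increases neither the degree nor the supremum norm.

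\begin{fact}[Efron--Stein inequality and hypercontractivity; Chapters 8 and 10 of~\cite{odonnell}]\label{fact:product}
Under a product measure, every function $g$ and every set $J$ of coordinates satisfy
\begin{equation}\label{eq:es}
\big\|g-\E[g\mid x_J]\big\|_2^2\le\sum_{j\notin J}\|g-\E_jg\|_2^2 .
\end{equation}
If all nonzero atoms of all factors have mass at least $\theta$, and $g$ has degree at most $\kappa$, then $\|g\|_4\le(\sqrt3\,\theta^{-1/4})^\kappa\|g\|_2$.
\end{fact}

Together with H\"older's inequality $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$, the last bound gives
\begin{equation}\label{eq:hyper}
\|g\|_2\le(3/\sqrt\theta)^\kappa\|g\|_1 .
\end{equation}
We also use \emph{Markov's polynomial inequality}. If a polynomial of degree at most $\kappa$ maps $[0,1]$ into an interval of length $w$, then its derivative is at most $\kappa^2w$ in absolute value on $[0,1]$.

\subsection{Least squares with inexact labels}

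A class $\cG$ of real functions has \emph{complexity} at most $V$ if, for all $N$ and all points $x_1,\dots,x_N$,
\begin{equation}
\E_\xi\sup_{h\in\cG}\frac1N\sum_\ell\xi_\ell h(x_\ell)\le\sqrt{V/N}.
\end{equation}
Let $\|\cdot\|_N$ be the root mean square over the training set.

\begin{lemma}\label{lem:erm}
Let $\cG$ be a union of $Q$ classes, each of complexity at most $V$. Suppose that some $g_0\in\cG$ has $|g_0|\le2$ and $\|g_0-f\|_\cD\le\epsilon$. Let $\hat h\in\cG$ minimize $\|h-y\|_N$ up to an additive $\epsilon$, and let $h^*$ be $\hat h$ clipped to $[-1,1]$. If
\begin{equation}
N\ge C\epsilon^{-2}\big(V+\log(2Q/\delta)\big),
\end{equation}
then $\|h^*-f\|_\cD^2\le\epsilon$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $\|g_0-f\|_N^2\le\epsilon^2+\epsilon/100$ with probability at least $1-\delta/2$. On this event, since $|f|\le1$, $\|y-f\|_N\le\epsilon$ and $\epsilon\le1/100$,
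\begin{equation}
\|h^*-f\|_N\le\|\hat h-f\|_N\le\|g_0-f\|_N+3\epsilon\le4\epsilon+\sqrt\epsilon/10\le\sqrt\epsilon/2 .
\end{equation}
The loss $t\mapsto(\mathrm{clip}(t)-f(x))^2$ is $4$-Lipschitz with values in $[0,4]$. Apply the Rademacher generalization bound and the contraction lemma~\cite[Theorem 3.3 and Lemma 5.7]{mohri} to each of the $Q$ classes. With probability at least $1-\delta/2$,
\begin{equation}
\|h^*-f\|_\cD^2\le\|h^*-f\|_N^2+8\sqrt{V/N}+4\sqrt{\log(2Q/\delta)/(2N)} .
\end{equation}
On both events the right side is at most $\epsilon$.
\end{proof}

\section{Lower bounds}\label{app:lower}

We begin with a standard counting argument.

\begin{lemma}\label{lem:count}
Suppose that $Q$ admissible families have targets with $\|f_v-f_{v'}\|_\cD^2>4\epsilon$ for $v\ne v'$. Suppose also that, at each possible training point, the response given to the learner takes at most $A$ values as $v$ varies. Then success with probability at least $2/3$ for all $v$ requires $A^N\ge2Q/3$. This holds for random and for adaptively chosen training points.
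\end{lemma}

\begin{proof}
Fix the learner's randomness and, if they are random, the training points. Their law does not depend on $v$. The learner is now a decision tree with at most $A^N$ leaves. By the triangle inequality, the output at a leaf succeeds for at most one $v$. So the success probability averaged over $v$ is at most $A^N/Q$.
\end{proof}

Rounding $f\in[-1,1]$ produces $\epsilon$-accurate labels with $\lceil1/\epsilon\rceil$ possible values. Thus $A=\lceil1/\epsilon\rceil$ is always allowed when the learner sees only such labels.

The \emph{spiral of wave number} $w\in\mathbb Z_p$ is the pure product state of the first register with $\langle X_j+iY_j\rangle=e^{2\pi iwj/p}$.

\begin{lemma}\label{lem:spiral}
The observables in~\eqref{eq:O} have norm at most one. In the spiral of wave number $w$,
\begin{equation}\label{eq:peak}
\langle S_u\rangle=\ind[u=w]+1/p .
\end{equation}
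\end{lemma}

\begin{proof}
Expanding~\eqref{eq:S} and using $X_j^2+Y_j^2=2I$ gives
\begin{equation}\label{eq:Sexp}
S_u=\frac2pI+\frac1{p^2}\sum_{j\ne l}e^{-2\pi iu(j-l)/p}(X_j+iY_j)(X_l-iY_l).
\end{equation}
Hence $\sum_uS_u=2I$. Each $S_u$ is positive semidefinite, so $-I\preceq\frac12\sum_uz_uS_u\preceq I$ for all $z_u\in[-1,1]$. This bounds $O_2$. It also bounds $O_3$ on each joint eigenspace of the $Z'_u$. In the spiral, the sum over $j\ne l$ in~\eqref{eq:Sexp} has expectation $p^2\ind[u=w]-p$, which gives~\eqref{eq:peak}.
\end{proof}

Gauss sums have modulus $\sqrt p$, so~\eqref{eq:Sexp} also shows that $O_2$ has $\|\alpha\|_1=\Theta(\sqrt p)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use one parameter per qubit, written $x_j$ on the first register and $x'_u$ on the second. All other parameters are ignored, and every qubit outside the registers gets the term $-Z/4$. The terms on the registers are
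\begin{equation}
h_j=-\tfrac14(\cos\vartheta_j\,X_j+\sin\vartheta_j\,Y_j),\qquad
h'_u=-\tfrac14\Big(\cos\frac{\pi x'_u}2\,X'_u+s_u\sin\frac{\pi x'_u}2\,Z'_u\Big),
\end{equation}
where $s_u=\pm1$ and $\vartheta_j$ is an affine function of $x_j$ with slope $0$ or $\pi$. Each term has derivative of norm at most $\pi/4$. The ground state is a unique product state and the gap is $1/2$, so these families are admissible. In the ground state,
\begin{equation}
\langle X_j+iY_j\rangle=e^{i\vartheta_j},\qquad\langle Z'_u\rangle=s_u\sin(\pi x'_u/2).
\end{equation}
For $u\in\mathbb Z_p$, choose $x^{(u)}\in[-1,1]^p$ with $x^{(u)}_j\equiv2uj/p\pmod2$.

\emph{(i)} For $v\in\mathbb Z_p$, take $\vartheta_j=\pi x_j+2\pi vj/p$ and all $s_u=1$. Let $\cD$ be uniform on the $p$ points $(x^{(u)},0)$. At such a point the first register is the spiral of wave number $u+v$. By~\eqref{eq:peak} and $\sum_u\chi(u)=0$, the target $f_v$ equals $\chi(u+v)/2$ there. The sum $\sum_u\chi(u+v)\chi(u+v')$ is $p-1$ for $v=v'$ and $-1$ otherwise. Therefore
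\begin{equation}\label{eq:gram}
\E_\cD[f_vf_{v'}]=\tfrac14\big(\ind[v=v']-1/p\big),
\end{equation}
and $\|f_v-f_{v'}\|_\cD^2=1/2$ for $v\ne v'$. Exact labels lie in $\{0,\pm1/2\}$, so Lemma~\ref{lem:count} applies with $Q=p$ and $A=3$.

\emph{(ii)} The Gram matrix~\eqref{eq:gram} has norm $1/4$ and trace $(p-1)/4$. Every unit vector $e\in L^2(\cD)$ thus has $\sum_v\langle e,f_v\rangle^2\le1/4$. So every subspace $E$ of dimension at most $N$ satisfies
\begin{equation}
\frac1p\sum_v\dist(f_v,E)^2\ge\frac{p-1-N}{4p}.
\end{equation}
For a kernel method the law of $E$ does not depend on $v$. We have $\dist(f_v,E)^2\le\epsilon$ on success, and $\dist(f_v,E)^2\le1/4$ always. Taking expectations gives $(p-1-N)/(4p)\le\epsilon+1/12\le1/8$, that is, $N\ge p/2-1$.

\emph{(iii)} Take $\vartheta_j=\pi x_j$ and let $s\in\{\pm1\}^p$ be unknown. Let $\cD$ be uniform on the points $(x^{(u)},e_u)$, where $e_u$ is a standard basis vector. At such a point the target $f_s$ equals $\frac12(1+1/p)s_u$. The entire Hamiltonian there depends on $s$ only through $s_u$, so $A=2$ even if $\rho(x)$ is revealed.

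By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most a fraction $e^{-p/8}$ of all strings. A greedy choice therefore gives $Q\ge e^{p/8}$ strings at pairwise distance more than $p/4$. Their targets satisfy $\|f_s-f_{s'}\|_\cD^2>1/4$. Lemma~\ref{lem:count} gives $N\ge\log_2(2e^{p/8}/3)\ge p/6-1$.

\emph{(iv)} For $v\in\mathbb Z_p$, take $\vartheta_j=2\pi vj/p$ and all $s_u=1$. With $z_u=\sin(\pi x'_u/2)$, the target is
\begin{equation}
f_v=\frac12z_v+\frac1{2p}\sum_uz_u .
\end{equation}
Under the uniform distribution the $z_u$ are independent with mean $0$ and variance $1/2$. Hence $\|f_v-f_{v'}\|_\cD^2=1/4$ for $v\neq v'$. Apply Lemma~\ref{lem:count} with $Q=p$ and $A=\lceil1/\epsilon\rceil$.

The claims about adaptive learners follow by taking $A=\lceil1/\epsilon\rceil$ in (i) and (iii) as well.
\end{proof}

\paragraph{Unknown observables.} In the family of part (iv), the one-body observables $Z'_v$ have targets $z_v$ at pairwise squared distance one. If $O$ is one of them and is unknown, Lemma~\ref{lem:count} gives the same logarithmic bound. By Theorem~6 of~\cite{wanner}, a network with bounded weights and a small training objective exists. Their Theorem~5 therefore cannot hold for all such networks with $N$ independent of $n$. Its concentration step treats the last-layer weights as fixed, although they depend on the sample. Their theorem for known observables is not affected.

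\section{Local approximation of few-body observables}\label{app:local}

\subsection{Bounded multilinear forms}

The first lemma passes from observables to polynomials by way of product states. This device also appears in~\cite{hcp,vz}.

\begin{lemma}\label{lem:polar}
Every $k$-body observable can be written as $O=T(\sigma,\dots,\sigma)$ for a real symmetric tensor $T$ on $\cA^k$ with $\|T\|_*\le C$.
\end{lemma}

\begin{proof}
In each Pauli string of $O$, replace every factor $\sigma_a$ with $a\ne0$ by a variable $z_a$. This gives a polynomial $F=\sum_{s=0}^kF_s$, where $F_s$ is homogeneous of degree $s$. For $z\in[-1,1]^{3n}$ and $|t|\le1/\sqrt3$, the number $F(tz)=\sum_st^sF_s(z)$ is the expectation of $O$ in a product state, so it lies in $[-1,1]$. All norms on univariate polynomials of degree at most $k$ are equivalent. Hence $|F_s(z)|\le C$.

The homogeneous polynomial $\tilde F=\sum_sz_0^{k-s}F_s$ is therefore bounded by a constant on $[-1,1]^\cA$. Let $T$ be the symmetric tensor with $T(z,\dots,z)=\tilde F(z)$. The polarization identity
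\begin{equation}
T(z^1,\dots,z^k)=\frac1{k!}\,\E_\xi\Big[\xi_1\cdots\xi_k\,\tilde F\Big(\sum_t\xi_tz^t\Big)\Big]
\end{equation}
bounds $\|T\|_*$. In a nonzero entry of $T$, the nonzero indices lie on distinct sites. The corresponding operators commute, so $T(\sigma,\dots,\sigma)=O$.
\end{proof}

\begin{lemma}[Local substitution]\label{lem:subst}
Let $T$ be a real tensor on $\cA^k$ and let $r\ge0$ be an integer. For $1\le t\le k$ and $a\in\cA$, let $A^t_a$ be an operator supported on $B_a(r)$ with $\|A^t_a\|\le1$. Then
\begin{equation}
\|T(A^1,\dots,A^k)\|\le C(r+1)^{dk}\|T\|_* .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to tiles.} Let $l=2kr+1$. Sort the indices by their type ($0$, $X$, $Y$ or $Z$) and by their site modulo $l$. There are at most $4l^d$ classes. By multilinearity, it is enough to prove a bound $C\|T\|_*$ when each $a_t$ is restricted to a single class.

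Along each axis, the positions between consecutive integers fall into $l$ residue classes. The balls of one index class are cut by at most $2r$ of these. As $2kr<l$, some residue class cuts no ball of the $k$ chosen index classes. We obtain a tiling of $\mathbb Z^d$ by cubes of side $l$ in which each of these balls lies in one tile. A tile contains at most one index from each class, so we may relabel indices by tiles, inserting zeros where necessary. The operator becomes
\begin{equation}\label{eq:tiles}
\sum_{b_1,\dots,b_k}T'_{b_1\dots b_k}A^1_{b_1}\cdots A^k_{b_k},
\end{equation}
where $\|T'\|_*\le\|T\|_*$ and $A^t_b$ acts on tile $b$.

\emph{Step 2: coinciding tiles.} Split~\eqref{eq:tiles} according to the partition $\pi=\{\pi_1,\dots,\pi_w\}$ of $\{1,\dots,k\}$ that records which tiles are equal. Operators on different tiles commute, so the part belonging to $\pi$ is
\begin{equation}
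\Sigma_\pi=\sum_{b_1,\dots,b_w\text{ distinct}}T^\pi_{b_1\dots b_w}E^1_{b_1}\cdots E^w_{b_w}.
\end{equation}
Here $E^s_b$ is the ordered product of the $A^t_b$ with $t\in\pi_s$, and $T^\pi$ is obtained from $T'$ by identifying the slots in each part. Identifying two slots does not increase $\|\cdot\|_*$. Indeed, with the other arguments fixed,
\begin{equation}
\sum_bT'_{bb}\,z_b=\E_\xi\sum_{b,b'}T'_{bb'}\,(\xi_bz_b)\,\xi_{b'} .
\end{equation}
Thus $\|T^\pi\|_*\le\|T\|_*$.

\emph{Step 3: decoupling.} Give each tile an independent uniform color $\mathrm{col}(b)\in\{1,\dots,w\}$. The event that $\mathrm{col}(b_s)=s$ for all $s$ has probability $w^{-w}$ if the $b_s$ are distinct, and probability zero otherwise. Therefore
\begin{equation}
\Sigma_\pi=w^w\,\E_{\mathrm{col}}\,T^\pi(\tilde E^1,\dots,\tilde E^w),\qquad
\tilde E^s_b=\ind[\mathrm{col}(b)=s]\,E^s_b .
\end{equation}
Fix the coloring. Write each family $\tilde E^s$ as $F^s+iG^s$, with $F^s_b$ and $G^s_b$ Hermitian contractions, and expand into $2^w$ terms. In each term a tile carries at most one nonzero operator, and that operator is Hermitian. All these operators commute and have a joint eigenbasis. Up to a phase, each eigenvalue of the term is a value of $T^\pi$ on vectors with entries in $[-1,1]$. Hence $\|\Sigma_\pi\|\le(2w)^w\|T\|_*$. Summing over at most $k^k$ partitions finishes the proof.
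\end{proof}

\subsection{Localizing the spectral flow}

The estimates in this subsection are of a standard kind~\cite{bmns,nsy}. We derive them in the form that we need.

Fix parameters $x$. For $Z\subseteq\Lambda$, put
\begin{equation}
H_Z=\sum_{j\in Z}h_j(\vec x_j),\qquad
\mathcal I_Z(A)=\int W_\gamma(t)\,e^{itH_Z}Ae^{-itH_Z}\,dt .
\end{equation}
No gap is assumed for $H_Z$. Let $j\in Z$, let $A$ be supported on $B_j(r_0)$, and set $Z_r=Z\cap B_j(r)$. Define
\begin{equation}
\Delta_{Z,j,0}(A)=\mathcal I_{Z_0}(A),\qquad
\Delta_{Z,j,r}(A)=\mathcal I_{Z_r}(A)-\mathcal I_{Z_{r-1}}(A)\quad(r\ge1).
\end{equation}
Then $\mathcal I_Z(A)=\sum_r\Delta_{Z,j,r}(A)$, and $\Delta_{Z,j,r}(A)$ is supported on $B_j(r+r_0)$. We claim that
\begin{equation}\label{eq:Delta}
\|\Delta_{Z,j,r}(A)\|\le C\|A\|e^{-c\sqrt r}.
\end{equation}
The operator $H_{Z_r}-H_{Z_{r-1}}$ has norm at most $(2r+1)^d$ and lies at distance at least $r-2r_0$ from $A$. By Duhamel's formula and Fact~\ref{fact:lr} with $b=\theta=1$, the two evolutions of $A$ differ by at most $C\|A\||t|(2r+1)^de^{v|t|-r}$ for a constant $v>0$. Using this for $|t|\le r/(2v)$, and the tail bound on $W_\gamma$ for larger $|t|$, proves~\eqref{eq:Delta}.

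\begin{lemma}\label{lem:flow}
There are unitaries $U(x)$ with $\rho(x)=U(x)\rho(0)U(x)^\dagger$, and Hermitian unitaries $\tau_a^R(x)$ for $a\in\cA$ and integers $R\ge0$, with the following properties. The operator $\tau^R_a(x)$ is supported on $B_a(R+r_0)$, depends only on the parameters in $B_a(R)$, and satisfies
\begin{equation}\label{eq:tau}
\|U(x)^\dagger\sigma_aU(x)-\tau_a^R(x)\|\le Ce^{-c\sqrt R}.
\end{equation}
\end{lemma}

\begin{proof}
Apply the definitions above at the parameters $sx$, $s\in[0,1]$, with $A_j(s)=\partial_sh_j(s\vec x_j)$. This operator has norm at most $\sqrt q$. Let
\begin{equation}
D_Z(s)=\sum_{j\in Z}\sum_{r\ge0}\Delta_{Z,j,r}(A_j(s)),\qquad
U_Z'(s)=iD_Z(s)U_Z(s),\quad U_Z(0)=I .
\end{equation}
By Fact~\ref{fact:flow} we may take $U(x)=U_\Lambda(1)$. Set $Z=B_a(R)$ and $\tau_a^R(x)=U_Z(1)^\dagger\sigma_aU_Z(1)$. The claims about support and parameters hold by construction.

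Let $\sigma(s)=U_Z(s)\tau_a^R(x)U_Z(s)^\dagger$, the Heisenberg evolution of $\sigma_a$ over the interval $[s,1]$. Differentiating $U_\Lambda(s)^\dagger\sigma(s)U_\Lambda(s)$ shows that the left side of~\eqref{eq:tau} is at most
\begin{equation}
\int_0^1\big\|[D_\Lambda(s)-D_Z(s),\sigma(s)]\big\|\,ds .
\end{equation}
Let $l$ be the distance from $j$ to the site of $a$. The terms with $l+r\le R$ are the same in $D_\Lambda$ and $D_Z$, and they cancel. By~\eqref{eq:Delta}, $D_Z$ satisfies the hypothesis of Fact~\ref{fact:lr} with $\theta=1/2$ and constants $b,\beta$ independent of $Z$. So the integrand is at most
\begin{equation}
C\sum_{l+r>R}(2l+1)^d\,e^{-c\sqrt r}\,e^{-b\sqrt{(l-r-r_0)_+}} .
\end{equation}
Since $\sqrt r+\sqrt{(l-r-r_0)_+}\ge\sqrt{(l+r-r_0)_+/2}$, this gives~\eqref{eq:tau} after adjusting $C$ and $c$.
\end{proof}

\subsection{The approximation}

\begin{proposition}\label{prop:local}
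Let $0<\eta\le1/100$. There is a grid $\Omega$ of size $\cO(\eta^{-q})$ such that the following holds for every integer $R\ge C\log^2(1/\eta)$, every admissible family and every $k$-body observable. With $T$ from Lemma~\ref{lem:polar}, the function
\begin{equation}\label{eq:g}
g(x)=\re\tr\Big(\rho(0)\,T\big(\tau^R(\bar x),\dots,\tau^R(\bar x)\big)\Big)
\end{equation}
satisfies $|f(x)-g(x)|\le\eta$ for all $x\in[-1,1]^m$.
\end{proposition}

\begin{proof}
\emph{Rounding.} Along the segment from $x$ to $\bar x$, Fact~\ref{fact:flow} shows that the derivative of $f$ is $i\tr([O,D]\rho)$. We have $D=\sum_rD^{(r)}$ with $D^{(r)}=\sum_j\Delta_{\Lambda,j,r}(A_j)$. Here $A_j$ is the derivative of $h_j$ along the segment, so $\|A_j\|\le\sqrt q\,\|x-\bar x\|_\infty$. By the Leibniz rule,
\begin{equation}
[O,D^{(r)}]=\sum_{t=1}^kT\big(\sigma,\dots,\sigma,[\sigma,D^{(r)}],\sigma,\dots,\sigma\big),
\end{equation}
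with the commutator in slot $t$. The operator $[\sigma_a,D^{(r)}]$ is supported on $B_a(2r+2r_0)$. By~\eqref{eq:Delta}, its norm is at most $C(r+1)^de^{-c\sqrt r}\|x-\bar x\|_\infty$. Lemma~\ref{lem:subst} now gives
\begin{equation}
|f(x)-f(\bar x)|\le C\|x-\bar x\|_\infty\sum_{r\ge0}(r+1)^{dk+d}e^{-c\sqrt r}.
\end{equation}
The series converges, so this is at most $\eta/2$ for a grid whose mesh is a small multiple of $\eta$.

\emph{Truncation.} Work at the point $\bar x$ and write $O^{(r)}=T(\tau^r,\dots,\tau^r)$. As $r\to\infty$ this tends to $U^\dagger OU$, whose expectation in $\rho(0)$ is $f(\bar x)$. By~\eqref{eq:tau}, $\|\tau_a^{r+1}-\tau_a^r\|\le Ce^{-c\sqrt r}$. Replace $\tau^r$ by $\tau^{r+1}$ one slot at a time and apply Lemma~\ref{lem:subst}. This gives
\begin{equation}
\|U^\dagger OU-O^{(R)}\|\le\sum_{r\ge R}\|O^{(r+1)}-O^{(r)}\|\le C\sum_{r\ge R}(r+1)^{dk}e^{-c\sqrt r}\le\eta/2 .\qedhere
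\end{equation}
\end{proof}

From now on, $R=\lceil C\log^2(1/\eta)\rceil$ with $C$ large enough, and
\begin{equation}
\nu=(2R+2r_0+1)^d,\qquad K=|\Omega|^\nu,\qquad\kappa=k\nu .
\end{equation}
We write $\tau_{a,\omega}$ for the value of $\tau_a^R(\bar x)$ when $\bar x_{[a]}=\omega$. It acts on at most $\nu$ qubits. The number $m_\phi$ of pairs $(a,\omega)$ is at most $(3n+1)K$. As a function on $\Omega^\Lambda$, $g$ has degree at most $\kappa$ and satisfies $|g|\le2$ everywhere.

\section{Guarantees for arbitrary distributions}\label{app:arb}

In this appendix and the next, $\eta=\epsilon/3$. Then $\nu$ and $\kappa$ are $\mathrm{polylog}(1/\epsilon)$, and $K=\qp$.

\subsection{Two-body observables}

Take $\mu,\mu'$ from Fact~\ref{fact:groth}. By the inequality of arithmetic and geometric means, $|T(z,z)|\le\|T\|_*\sum_a(\mu_a+\mu'_a)z_a^2$. So $\lambda_a=\|T\|_*(\mu_a+\mu'_a)+1/|\cA|$ is feasible for~\eqref{eq:sdp}. The weights found by the algorithm therefore satisfy
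\begin{equation}\label{eq:That}
L=\sum_a\lambda_a\le C,\qquad\|\hat T\|\le1,\quad\text{where }\hat T_{ab}=T_{ab}/\sqrt{\lambda_a\lambda_b}.
\end{equation}
Give the space of operators the real inner product $\langle A,A'\rangle=\re\tr(A^\dagger A')$. Then $v_{a,\omega}=\tau_{a,\omega}\,\rho(0)^{1/2}$ is a unit vector, and~\eqref{eq:g} reads
\begin{equation}\label{eq:gquad}
g(x)=\sum_{a,b}\hat T_{ab}\,\langle\psi_a(x),\psi_b(x)\rangle,\qquad
\psi_a(x)=\sqrt{\lambda_a}\;v_{a,\bar x_{[a]}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\cG=\{x\mapsto\tr(W\Phi(x)):W\succeq0,\ \tr W\le LK\}$. The Gram matrix $W$ of the vectors $\sqrt{\lambda_a}\,v_{a,\omega}$ is positive semidefinite and has trace at most $LK$. By~\eqref{eq:gquad}, $g(x)=\tr(W\Phi(x))$. Hence $g\in\cG$.

The matrix $\Phi(x)$ is $\hat T$ padded with zero rows and columns, so $\|\Phi(x)\|\le1$. By Fact~\ref{fact:matrix},
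\begin{equation}
\E_\xi\sup_{h\in\cG}\sum_\ell\xi_\ell h(x_\ell)\le LK\,\E_\xi\Big\|\sum_\ell\xi_\ell\Phi(x_\ell)\Big\|\le LK\sqrt{2N\log(2m_\phi)} .
\end{equation}
Lemma~\ref{lem:erm} with $g_0=g$, $Q=1$ and $V=2L^2K^2\log(2m_\phi)$ gives the sample bound. Both optimization problems are semidefinite programs whose size and solution norms are polynomial in $n$, $K$ and $N$. They can be solved to the required accuracy in time polynomial in these quantities and $1/\epsilon$.
\end{proof}

\subsection{Any number of bodies}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
The Hermitian contractions on at most $\nu$ qubits form the unit ball of a real normed space of dimension at most $4^\nu$. This ball contains an $\eta'$-net of size at most $(3/\eta')^{4^\nu}$. Take $\eta'=c\eta/\nu^k$.

Let $i$ range over all ways of assigning a net element on $B_a(R+r_0)$ to every pair $(a,\omega)$. The number $Q$ of assignments satisfies
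\begin{equation}
\log Q\le m_\phi4^\nu\log(3/\eta')\le n\,\qp .
\end{equation}
Given $i$ and $x$, substitute the operators assigned to the pairs $(a,\bar x_{[a]})$ into every slot of $T$. Let $\tilde O_i(x)$ be the Hermitian part of the result. Lemma~\ref{lem:subst} gives $\|\tilde O_i(x)\|\le C\nu^k$. Define
\begin{equation}
\cG_i=\{x\mapsto\tr(\varrho\,\tilde O_i(x)):\varrho\text{ is an $n$-qubit state}\}.
\end{equation}
These classes depend on $O$ but not on $H$. By Fact~\ref{fact:matrix} in dimension $2^n$, each has complexity at most $C\nu^{2k}n$.

Choose the assignment $i$ that approximates every $\tau_{a,\omega}$ within $\eta'$. Changing one slot at a time and using Lemma~\ref{lem:subst} gives $|\tr(\rho(0)\tilde O_i(x))-g(x)|\le C\nu^k\eta'\le\eta$. So $\cG_i$ contains a function that is uniformly within $2\eta\le\epsilon$ of $f$. Lemma~\ref{lem:erm} completes the proof.
\end{proof}

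\section{Guarantees for product distributions}\label{app:product}

In this appendix we regard $g$ as a function of $x\in\Omega^\Lambda$. The law $\mu=\prod_j\mu_j$ of the rounded parameters is a product measure. Let $\osc_j(x)$ be the largest minus the smallest value of $g$ as coordinate $j$ of $x$ runs over $\Omega$. The next lemma is the usual argument for bounded polynomials on the cube (see~\cite{fhkl}), written for a larger alphabet.

\begin{lemma}\label{lem:osc}
For every $x\in\Omega^\Lambda$, we have $\sum_j\osc_j(x)\le8\kappa^2$.
\end{lemma}

\begin{proof}
Fix $z\in\Omega^\Lambda$. Replace each coordinate of $x$ by that of $z$, independently with probability $t$. The expected value of $g$ is a polynomial in $t$ of degree at most $\kappa$ that maps $[0,1]$ into $[-2,2]$. Its derivative at zero is $\sum_j(g(x^{j\to z_j})-g(x))$, where $x^{j\to z_j}$ is $x$ with coordinate $j$ set to $z_j$. By Markov's polynomial inequality, this sum is at most $4\kappa^2$ in absolute value. Choose every $z_j$ to maximize its term, then to minimize it, and subtract.
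\end{proof}

For $J\subseteq\Lambda$, let $\mathcal P_J$ be the class of functions of $x_J$ that have degree at most $\kappa$ and are bounded by $2$. It lies in the span of the products of at most $\kappa$ indicators $\ind[x_j=z]$, with $j\in J$ and $z\in\Omega$. On $N$ points, the vectors of values therefore have length at most $2\sqrt N$ and lie in a subspace of dimension $D\le(1+|J||\Omega|)^\kappa$. The projection of $\xi$ onto that subspace has expected length at most $\sqrt D$. Thus $\mathcal P_J$ has complexity at most
\begin{equation}\label{eq:VJ}
V_J=4(1+|J||\Omega|)^\kappa .
\end{equation}
This is $\qp$ whenever $|J|\le\qp$.

\begin{proof}[Proof of Theorem~\ref{thm:product}(i)]
Let $L_j=\sum_{a:\,j\in B_a(R)}\lambda_a$, so that $\sum_jL_j\le\nu L$. The vector $\psi=(\psi_a)_a$ in~\eqref{eq:gquad} has length $\sqrt L$. Changing coordinate $j$ moves it by at most $2\sqrt{L_j}$. Since $\|\hat T\|\le1$,
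\begin{equation}
\osc_j(x)\le\beta_j\triangleq4\sqrt{LL_j},\qquad\sum_j\beta_j^2\le16\nu L^2 .
\end{equation}
Let $J=\{j:\beta_j>\eta^2/(8\kappa^2)\}$. Then $|J|\le C\nu\kappa^4/\eta^4$, and the learner can compute $J$ from $O$ before seeing any data. We have $|g-\E_jg|\le\osc_j$ pointwise. So~\eqref{eq:es} and Lemma~\ref{lem:osc} show that $g_0=\E[g\mid x_J]$ satisfies
\begin{equation}
\|g-g_0\|_\cD^2\le\E\sum_{j\notin J}\osc_j(x)^2\le\frac{\eta^2}{8\kappa^2}\cdot8\kappa^2=\eta^2 .
\end{equation}
Hence $g_0\in\mathcal P_J$ and $\|g_0-f\|_\cD\le2\eta\le\epsilon$. Apply Lemma~\ref{lem:erm} to the single class $\mathcal P_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}(ii)]
The measure $\mu$ may have arbitrarily small atoms, so~\eqref{eq:hyper} cannot be used directly. We remove those atoms, find an approximation under the modified measure, and then transfer it back.

\emph{Removing small atoms.} Put $t_0=\eta^2/(64\kappa^2)$ and $\theta=t_0/|\Omega|$. Let $\mu'_j$ be $\mu_j$ conditioned on its atoms of mass at least $\theta$. The discarded mass is at most $t_0$. Therefore
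\begin{equation}
\mu_j=(1-t_0)\mu'_j+t_0\mu''_j
\end{equation}
for some probability measure $\mu''_j$ on $\Omega$. Every nonzero atom of $\mu'_j$ has mass at least $\theta$.

\emph{Finding the coordinates.} Let $I_j=\|g-\E_jg\|_2$, with the norm and the average both taken under $\mu'=\prod_j\mu'_j$. By~\eqref{eq:hyper} and Lemma~\ref{lem:osc},
\begin{equation}
\sum_jI_j\le(3/\sqrt\theta)^\kappa\;\E_{\mu'}\sum_j\osc_j(x)\le\Gamma\triangleq8\kappa^2(3/\sqrt\theta)^\kappa=\qp .
\end{equation}
The set $J=\{j:I_j>\eta^2/\Gamma\}$ has size at most $\Gamma^2/\eta^2$, and $\sum_{j\notin J}I_j^2\le\eta^2$. For every $x_J\in\Omega^J$, let $g_0(x_J)$ be the average of $g$ over the other coordinates under $\mu'$. Then $g_0\in\mathcal P_J$, and~\eqref{eq:es} gives $\E_{\mu'}(g-g_0)^2\le\eta^2$.

\emph{Returning to $\mu$.} Let $\Psi(t)$ be the expectation of $(g-g_0)^2$ under $\prod_j((1-t)\mu'_j+t\mu''_j)$. It is a polynomial of degree at most $2\kappa$ that maps $[0,1]$ into $[0,16]$. By Markov's polynomial inequality,
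\begin{equation}
\|g-g_0\|_\cD^2=\Psi(t_0)\le\Psi(0)+64\kappa^2t_0\le2\eta^2 .
\end{equation}
Thus $\|g_0-f\|_\cD\le(1+\sqrt2)\eta\le\epsilon$.

Apply Lemma~\ref{lem:erm} to the union of all $\mathcal P_J$ with $|J|\le\Gamma^2/\eta^2$. Here $\log Q\le(\Gamma^2/\eta^2)\log(n+1)$, and $V=\qp$ by~\eqref{eq:VJ}. This union does not depend on $O$, $H$ or $\cD$.
\end{proof}

\section{Guarantee for classical shadows}\label{app:shadow}

The predictor looks up training points with matching local parameters, as in~\cite{onorati}. What we add is an error analysis that uses~\eqref{eq:That} in place of $\|\alpha\|_1$.

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
Take $k=2$ and $\eta=c\epsilon$ with $c$ small. Write $\dist(a,b)$ for the distance between the sites of $a$ and $b$. Let
\begin{equation}
m_a(x)=\tr(\sigma_a\rho(x)),\qquad
G_{ab}(x)=\re\tr(\sigma_a\sigma_b\rho(x))-m_a(x)m_b(x).
\end{equation}
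Then $f=\sum_{a,b}T_{ab}(m_am_b+G_{ab})$.

\emph{Distant pairs.} The pairs $(a,b)$ with given types and a given displacement form a partial matching $a\mapsto b(a)$. Take $z_a=\xi_a\,\mathrm{sign}(T_{a,b(a)})$ and $z'_{b(a)}=\xi_a$, with zeros elsewhere. Then $\sum_a|T_{a,b(a)}|=\E_\xi T(z,z')\le\|T\|_*$. Summing over matchings gives
\begin{equation}\label{eq:near}
\sum_{\dist(a,b)\le r}|T_{ab}|\le C(r+1)^d .
\end{equation}
By Fact~\ref{fact:cluster}, the terms $T_{ab}G_{ab}$ with $\dist(a,b)>R$ add up to at most $C\sum_{r>R}(r+1)^de^{-cr}\le\eta$ in absolute value.

\emph{The representation.} With probability at least $1-\delta/2$, the shadows estimate every Pauli expectation of weight at most two, at every training point, within $\eta$~\cite{shadows}. Assume this event and clip the estimates to $[-1,1]$.

Given $x$, call $a$ \emph{seen} if some training point has the same rounded parameters as $x$ on $B_a(2R)$. In that case, compute $\hat m_a$, and $\hat G_{ab}$ for $\dist(a,b)\le R$, from the estimates at the first such point. Otherwise set these numbers to zero. None of this depends on $O$. The prediction for $O$ is
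\begin{equation}
h^*(x)=\sum_{a,b}T_{ab}\hat m_a\hat m_b+\sum_{\dist(a,b)\le R}T_{ab}\hat G_{ab}.
\end{equation}

Apply Proposition~\ref{prop:local} to the observables $\sigma_a$, $\sigma_b$ and $\frac12(\sigma_a\sigma_b+\sigma_b\sigma_a)$ with $\dist(a,b)\le R$. Their expectations at $x$ and at a matching training point differ by at most $2\eta$. Consequently, the errors in $\hat m_a$ and $\hat G_{ab}$ are at most $9e_a$, where $e_a=\eta+\ind[a\text{ is not seen}]$.

\emph{The error.} Since $T$ is symmetric, \eqref{eq:That} gives
\begin{equation}
\Big|\sum_{a,b}T_{ab}(m_am_b-\hat m_a\hat m_b)\Big|
=\Big|\sum_{a,b}T_{ab}(m_a-\hat m_a)(m_b+\hat m_b)\Big|
\le18\sqrt L\Big(\sum_a\lambda_ae_a^2\Big)^{1/2}.
\end{equation}
Set $w_a=\lambda_a+\sum_{b:\dist(a,b)\le R}|T_{ab}|$. By~\eqref{eq:That} and~\eqref{eq:near}, $\sum_aw_a\le C\nu$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:shadowerr}
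|h^*(x)-f(x)|^2\le C\eta^2+C\nu\sum_aw_ae_a^2 .
\end{equation}

The rounded parameters on $B_a(2R)$ take at most $K'=|\Omega|^{(4R+1)^d}=\qp$ values. Let $t_a$ be the total variation distance between their law and their empirical distribution in the training set. Then $\Pr_{x\sim\cD}[a\text{ is not seen}]\le t_a$ and $\E t_a\le\sqrt{K'/N}$. The weighted average $\bar t=\sum_aw_at_a/\sum_aw_a$ changes by at most $1/N$ when one sample is replaced. By McDiarmid's inequality, with probability at least $1-\delta/2$,
\begin{equation}
\bar t\le\sqrt{K'/N}+\sqrt{\log(2/\delta)/(2N)} .
\end{equation}
This is at most $\eta^2$ for $N=\log(1/\delta)\,\qp$. Averaging~\eqref{eq:shadowerr} over $x$ then gives $\|h^*-f\|_\cD^2\le C\nu^2\eta^2$. Since $\nu=\mathrm{polylog}(1/\eta)$, the product $\nu^2\eta$ is bounded by a constant. The error is therefore at most $\epsilon$ once $\eta/\epsilon$ is a sufficiently small constant.
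\end{proof}

\end{document}
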